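\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\def\tr{\mathrm{tr}}
\def\E{\mathbb{E}}

\title{A short perturbation analysis of tensor means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the second order expansions, due to Carmichael, Chen, Paul and Peng, of the log-Euclidean and affine-invariant means of a random tensor around its Euclidean mean. The log-Euclidean expansion follows from one inequality for the matrix logarithm. The affine-invariant expansion is then obtained by applying the log-Euclidean one in different coordinates. The argument allows repeated eigenvalues, and all its constants are absolute.
\end{abstract}

\section{Introduction}

In this paper, we compare three ways of averaging {\it tensors}, i.e., symmetric positive definite matrices. Such averages are used to denoise diffusion tensor images. Besides the Euclidean mean, the common choices are the {\it log-Euclidean mean} (Arsigny \textit{et al.}, 2006) and the {\it affine-invariant mean} (Moakher, 2005; Pennec \textit{et al.}, 2006), which is defined only implicitly. Arsigny \textit{et al.} (2005) compare the last two for data close to the identity. Sharon and Wendland (2026) show that their difference is of third order in the spread of the data near the identity, but can be of second order elsewhere.

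The main theoretical result of Carmichael \textit{et al.} (2010) on tensor smoothing, stated there as Propositions 1 and 2, gives the second order term of each of these two means around an arbitrary Euclidean mean having either simple eigenvalues or a single eigenvalue. It thereby quantifies their bias under additive noise. Their proof quotes second order expansions of every eigenvalue and eigen-projection, and it treats isotropic means separately. For the affine-invariant mean, it also needs a preliminary estimate of the location of that mean, which is drawn from the minimizing property and the Baker-Campbell-Hausdorff formula. We refer throughout to the 2010 text, and we do not consider its separate results on regression under Rician noise.

Our proof needs none of these steps. We measure the noise relative to the Euclidean mean, so that the hypothesis is unchanged under $S \mapsto gSg^T$. We then prove the log-Euclidean expansion with constants that do not depend on the Euclidean mean. Now choose coordinates in which the affine-invariant mean is the identity. There the log-Euclidean mean is the identity as well, and the expansion just proved applies, although the new Euclidean mean is not known in advance. This locates the affine-invariant mean and yields its second order term in the same step.

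The tools are classical. The resolvent integral for the logarithm and the resulting formulas for its derivatives are standard (cf. Bhatia, 1997), as is the Laurent expansion of the resolvent (Kato, 1995). The change of coordinates is the one behind the usual iteration for the affine-invariant mean (Pennec \textit{et al.}, 2006). It also appears in Carmichael \textit{et al.} (2010), and in the proof by Yamazaki (2013) that this mean lies below the Euclidean one. Our contribution is to use a uniform log-Euclidean bound in those coordinates, which reduces one expansion to the other.

Section \ref{sec:means} recalls the three means, and Section \ref{sec:perturbation} states the results. The appendix contains the complete proofs.

\section{Means on Tensor Space}\label{sec:means}

In this section, we fix the notation. Let $\mathcal{P}_N$ be the space of $N \times N$ tensors and $\|\cdot\|$ the operator norm. For symmetric matrices, $X \preceq Y$ means that $Y - X$ is positive semi-definite. This order is preserved by $X \mapsto gXg^T$ and by integration, and on $\mathcal{P}_N$ it is reversed by inversion.

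Let $S$ be a random tensor taking values in a compact subset of $\mathcal{P}_N$. Its Euclidean and log-Euclidean means are
$$
\bar{S} := \E(S), \qquad \bar{S}_{LE} := \exp \E(\log S).
$$
Its affine-invariant mean $\bar{S}_{Aff}$ is the minimizer over $G \in \mathcal{P}_N$ of $\E\, \tr[(\log (G^{-1/2} S G^{-1/2}))^2]$. The minimizer exists, is unique, and satisfies the first order condition
\begin{equation}\label{eq:bary}
\E \log(\bar{S}_{Aff}^{-1/2} S \bar{S}_{Aff}^{-1/2}) = \mathbf{0}
\end{equation}
(Karcher, 1977; see Schwartzman, 2014, Proposition 1, for this form). Equation (\ref{eq:bary}) is also the starting point of Carmichael \textit{et al.} (2010), and it is the only fact about $\bar{S}_{Aff}$ that we use.

\section{Perturbation analysis of the means}\label{sec:perturbation}

In this section, we expand the two geometric means around $\bar{S}$. Put $B := S - \bar{S}$, and suppose that, for some $0 < t \leq 1/2$,
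\begin{equation}\label{eq:cond}
-t\bar{S} \preceq B \preceq t\bar{S} \quad \mbox{with probability one.}
\end{equation}
Throughout, $c$ is an absolute constant, and $O(t^k)$ denotes a matrix whose norm is at most an absolute constant times $t^k$. Let $\lambda_j$ be the distinct eigenvalues of $\bar{S}$, let $P_j$ be their eigen-projections, and set
$$
H_j := \sum_{k \neq j} \frac{P_k}{\lambda_k - \lambda_j}.
$$
Carmichael \textit{et al.} (2010) let $t \to 0$ under the assumption $\|B\| < t/C$, where $C$ is the largest of the numbers $\lambda_j^{-1}$ and $|\lambda_k - \lambda_j|^{-1}$, $k \neq j$. This gives $\|B\| \leq t \min_j \lambda_j$, and so implies (\ref{eq:cond}). Parts (a) and (b) of the two propositions below are their formulas.

For $A \in \mathcal{P}_N$ and a symmetric matrix $Z$, write $R = R(s) := (A + sI)^{-1}$ and define
$$
\mathcal{L}_A(Z) := \int_0^\infty RZR \, ds, \qquad
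\mathcal{Q}_A(Z) := \int_0^\infty RZRZR \, ds.
$$

\subsection*{Comparison of the log-Euclidean mean with $\bar{S}$}

\begin{proposition}\label{prop:LE}
Under (\ref{eq:cond}), we have $\mathbf{0} \preceq \log\bar{S} - \log\bar{S}_{LE} \preceq 2t^2 I$ and
\begin{equation}\label{eq:LE}
\log\bar{S}_{LE} - \log\bar{S} = -\E\,\mathcal{Q}_{\bar{S}}(B) + O(t^3).
\end{equation}
\begin{itemize}
\item[(a)] When every eigenvalue of $\bar{S}$ is simple, the right side of (\ref{eq:LE}) is
\begin{align*}
\sum_{j=1}^N \E\Big[ & -\frac{\tr(P_jBH_jB)}{\lambda_j} P_j - \frac{(\tr(P_jB))^2}{2\lambda_j^2} P_j + (\log\lambda_j)\, U_j \\
& - \frac{\tr(P_jB)}{\lambda_j}(P_jBH_j + H_jBP_j)\Big] + O(t^3),
\end{align*}
where
\begin{align*}
U_j := {} & P_jBH_jBH_j + H_jBP_jBH_j + H_jBH_jBP_j \\
& - P_jBP_jBH_j^2 - P_jBH_j^2BP_j - H_j^2BP_jBP_j.
\end{align*}
\item[(b)] When $\bar{S} = \lambda_1 I$, it is $-\E(B^2)/(2\lambda_1^2) + O(t^3)$.
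\end{itemize}
\end{proposition}

\begin{remark}
The individual terms in (a) involve $\log\lambda_j$ and inverse eigenvalue gaps, and they can be large. By Lemma \ref{lemma:log} below, their sum has norm at most $t^2$, however anisotropic $\bar{S}$ may be.
\end{remark}

\subsection*{Comparison of the affine-invariant mean with $\bar{S}$}

\begin{proposition}\label{prop:Aff}
Assume (\ref{eq:cond}), and put $\Delta := \bar{S}_{Aff} - \bar{S}$ and $V := \E(B\bar{S}^{-1}B)$. Then
\begin{equation}\label{eq:Aff}
\log\bar{S}_{Aff} - \log\bar{S} = \mathcal{L}_{\bar{S}}(\Delta) + O(t^4) = -\tfrac{1}{2}\mathcal{L}_{\bar{S}}(V) + O(t^3).
\end{equation}
\begin{itemize}
\item[(a)] When every eigenvalue of $\bar{S}$ is simple, (\ref{eq:Aff}) reads
\begin{align*}
& \log\bar{S}_{Aff} - \log\bar{S} \\
& \quad = \sum_{j=1}^N \Big[\frac{\tr(P_j\Delta)}{\lambda_j}P_j - (\log\lambda_j)(P_j\Delta H_j + H_j\Delta P_j)\Big] + O(t^4) \\
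& \quad = -\frac{1}{2}\sum_{j=1}^N \Big[\frac{\tr(P_jV)}{\lambda_j}P_j - (\log\lambda_j)(P_jVH_j + H_jVP_j)\Big] + O(t^3).
\end{align*}
\item[(b)] When $\bar{S} = \lambda_1 I$, the right side of (\ref{eq:Aff}) is $-\E(B^2)/(2\lambda_1^2) + O(t^3)$.
\end{itemize}
\end{proposition}

\begin{remark}
Expansions (\ref{eq:LE}) and (\ref{eq:Aff}) hold for all eigenvalue multiplicities, and (\ref{eq:L}) and (\ref{eq:Q}) below make them explicit in every case. This covers tensors such as $\mathrm{diag}(0.25,16,0.25)$, which occur in the simulations of Carmichael \textit{et al.} (2010) but fall under neither (a) nor (b).
\end{remark}

\section*{Appendix}

\subsection*{An inequality for the matrix logarithm}

\begin{lemma}\label{lemma:log}
Let $A \in \mathcal{P}_N$ and $-rA \preceq Z \preceq rA$. Then $\|\mathcal{L}_A(Z)\| \leq r$ and $\mathbf{0} \preceq \mathcal{Q}_A(Z) \preceq r^2 I$. If $r < 1$, then also
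\begin{equation}\label{eq:sandwich}
\frac{\mathcal{Q}_A(Z)}{1+r} \preceq \log A + \mathcal{L}_A(Z) - \log(A+Z) \preceq \frac{\mathcal{Q}_A(Z)}{1-r}.
\end{equation}
\end{lemma}

\noindent{\bf Proof :} Since $\|A^{-1/2}ZA^{-1/2}\| \leq r$, we have $\mathbf{0} \preceq ZRZ \preceq ZA^{-1}Z \preceq r^2A$. Multiply this chain, and the hypothesis on $Z$, by $R$ on both sides and integrate. The first two claims follow because $\int_0^\infty RAR \, ds = I$.

For $r < 1$, put $W := (A + Z + sI)^{-1}$. From $R - W = RZW = WZR$ we get $R - W = RZR - RZWZR$. The scalar formula $\log x = \int_0^\infty [(1+s)^{-1} - (x+s)^{-1}] \, ds$ gives $\log(A+Z) - \log A = \int_0^\infty (R - W) \, ds$. Hence the middle term of (\ref{eq:sandwich}) equals $\int_0^\infty RZWZR \, ds$. Finally, $A + Z + sI$ lies between $(1-r)(A+sI)$ and $(1+r)(A+sI)$, so $R/(1+r) \preceq W \preceq R/(1-r)$. This proves (\ref{eq:sandwich}). \hfill $\Box$

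\subsection*{Perturbation analysis}

\subsubsection*{Proof of Proposition \ref{prop:LE}}

Take expectations in (\ref{eq:sandwich}) with $A = \bar{S}$, $Z = B$ and $r = t$. The linear term vanishes since $\E(B) = \mathbf{0}$, and we are left with
$$
\frac{\E\,\mathcal{Q}_{\bar{S}}(B)}{1+t} \preceq \log\bar{S} - \log\bar{S}_{LE} \preceq \frac{\E\,\mathcal{Q}_{\bar{S}}(B)}{1-t}.
$$
As $\mathbf{0} \preceq \E\,\mathcal{Q}_{\bar{S}}(B) \preceq t^2I$ and $t \leq 1/2$, this gives both the stated bound and (\ref{eq:LE}). Parts (a) and (b) are evaluated below.

\subsubsection*{Proof of Proposition \ref{prop:Aff}}

Write $G := \bar{S}_{Aff}$, $M := G^{-1/2}\bar{S}G^{-1/2}$ and $X := G^{-1/2}BG^{-1/2}$. The random tensor $M + X = G^{-1/2}SG^{-1/2}$ has Euclidean mean $M$ and satisfies (\ref{eq:cond}) with the same $t$. By (\ref{eq:bary}), its log-Euclidean mean is $I$. Proposition \ref{prop:LE} therefore gives
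\begin{equation}\label{eq:M}
\mathbf{0} \preceq \log M \preceq 2t^2I, \qquad \log M = \E\,\mathcal{Q}_M(X) + O(t^3).
\end{equation}
By the first relation, the eigenvalues of $M$ lie in $[1, e^{2t^2}]$. Thus $X = O(t)$, $\log M = M - I + O(t^4)$, and $(1+s)(M+sI)^{-1} = I + O(t^2)$ uniformly in $s \geq 0$. Since $\int_0^\infty (1+s)^{-3} ds = 1/2$, it follows that
$$
\mathcal{Q}_M(X) = \tfrac{1}{2}X^2 + O(t^4) = \tfrac{1}{2}XM^{-1}X + O(t^4).
$$
The second relation in (\ref{eq:M}) now says that the symmetric matrix $I - M + \frac{1}{2}\E(XM^{-1}X)$ lies between $-ct^3I$ and $ct^3I$. Multiply this bound, and $I \preceq M \preceq e^{2t^2}I$, by $G^{1/2}$ on both sides. The latter becomes $e^{-2t^2}\bar{S} \preceq G \preceq \bar{S}$, and so
$$
-2t^2\bar{S} \preceq \Delta \preceq \mathbf{0}, \qquad
-ct^3\bar{S} \preceq \Delta + \tfrac{1}{2}V \preceq ct^3\bar{S}.
$$
Lemma \ref{lemma:log} with $A = \bar{S}$, $Z = \Delta$ and $r = 2t^2 \leq 1/2$ gives the first equality in (\ref{eq:Aff}). Its bound on $\mathcal{L}_A$, applied to $Z = \Delta + \frac{1}{2}V$ with $r = ct^3$, gives the second.

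\subsubsection*{Evaluation of the integrals in parts (a) and (b)}

It remains to integrate two rational functions of $s$. Let $A = \bar{S}$, so that $R = \sum_k P_k/(\lambda_k + s)$. In powers of $u = s + \lambda_j$,
\begin{equation}\label{eq:Laurent}
R = u^{-1}P_j + H_j - uH_j^2 + \cdots.
\end{equation}
Each integrand has poles only at the points $-\lambda_j$ and decays at least as fast as $s^{-2}$. It is therefore the sum of its principal parts $\alpha_j u^{-1} + \beta_j u^{-2} + \gamma_j u^{-3}$, and $\sum_j \alpha_j = \mathbf{0}$. Its integral over $(0,\infty)$ is then $\sum_j [-(\log\lambda_j)\alpha_j + \beta_j/\lambda_j + \gamma_j/(2\lambda_j^2)]$. Reading off the coefficients of $RZR$ and $RBRBR$ from (\ref{eq:Laurent}), we obtain
\begin{align}
\mathcal{L}_{\bar{S}}(Z) = \sum_j \Big[ & -(\log\lambda_j)(P_jZH_j + H_jZP_j) + \frac{P_jZP_j}{\lambda_j}\Big], \label{eq:L} \\
\mathcal{Q}_{\bar{S}}(B) = \sum_j \Big[ & -(\log\lambda_j)U_j + \frac{P_jBH_jBP_j + P_jBP_jBH_j + H_jBP_jBP_j}{\lambda_j} \nonumber \\
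& + \frac{P_jBP_jBP_j}{2\lambda_j^2}\Big]. \label{eq:Q}
\end{align}
If $P_j$ has rank one, then $P_jYP_j = \tr(P_jY)P_j$ for every matrix $Y$, and this gives part (a) of both propositions. If $\bar{S} = \lambda_1I$, then $P_1 = I$, $H_1 = \mathbf{0}$ and $V = \E(B^2)/\lambda_1$, and this gives part (b) of both. \hfill $\Box$

\section*{Reference}

\begin{enumerate}

\item
Arsigny, V., Fillard, P., Pennec, X. and Ayache, N. (2005). Fast and simple computations on tensors with log-Euclidean metrics. \textit{INRIA Research Report} 5584.

\item
Arsigny, V., Fillard, P., Pennec, X. and Ayache, N. (2006). Log-Euclidean metrics for fast and simple calculus on diffusion tensors. \textit{Magnetic Resonance in Medicine} {\bf 56}, 411-421.

\item
Bhatia, R. (1997). \textit{Matrix Analysis}. Springer.

\item
Carmichael, O., Chen, J., Paul, D. and Peng, J. (2010). Geometric kernel smoothing of tensor fields. arXiv:1011.6298.

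\item
Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. \textit{Communications on Pure and Applied Mathematics} {\bf 30}, 509-541.

\item
Kato, T. (1995). \textit{Perturbation Theory for Linear Operators}. Springer.

\item
Moakher, M. (2005). A differential geometric approach to the geometric mean of symmetric positive-definite matrices. \textit{SIAM Journal on Matrix Analysis and Applications} {\bf 26}, 735-747.

\item
Pennec, X., Fillard, P. and Ayache, N. (2006). A Riemannian framework for tensor computing. \textit{International Journal of Computer Vision} {\bf 66}, 41-66.

\item
Schwartzman, A. (2014). Lognormal distributions and geometric averages of positive definite matrices. arXiv:1407.6383.

\item
Sharon, N. and Wendland, H. (2026). Multilevel kernel approximation of log-Euclidean manifold-valued functions. arXiv:2611.08817.

\item
Yamazaki, T. (2013). An elementary proof of arithmetic-geometric mean inequality of the weighted Riemannian mean of positive definite matrices. \textit{Linear Algebra and its Applications} {\bf 438}, 1564-1569.

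\end{enumerate}

\end{document}
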